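# Exact Communication–Control Co-design in Zero-Sum Games with Designed Packets and State-Independent Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a zero-sum linear-quadratic stochastic differential game between two teams, each made of a scheduler and a remote controller. Transmissions are costly, occur on a time grid, and have public timing and private content. Each team designs its timing, its packets and its control law. The timing may be randomized but may not depend on the state. Suppose that the full-information game has a stabilizing solution, that the grid step is below the conjugate time, and that the schedulers observe the state and both inputs. For open-loop schedules with gaps of at most $H$ steps, we show that the joint design reduces exactly to a finite-dimensional bilinear game. It has a saddle point with renewal schedules, packets of two $n$-vectors and linear controllers with $2n$ states and Gaussian dither, where $n$ is the plant order. One semidefinite program with $O(Hn^2)$ variables gives its value. If the prices and the grid step are small, and the noise enters both players' feedback signals, neither the bound on the gaps nor the observation of the inputs is needed. The equilibrium schedules are then periodic up to one step. With observed inputs, we also obtain a saddle point when each schedule may react to the opponent's timing. Finally, an example shows that the certainty-equivalent controllers previously proposed for this game need not be an equilibrium.

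## I. Introduction

When two opponents act on one physical system through wireless links, each must decide how much information is worth paying for. Pursuit–evasion with remote sensors and asset defense are typical examples. Aggarwal, Başar and Maity [1] modeled this as a linear-quadratic (LQ) game in which each player consists of a *scheduler*, which watches the plant, and a *remote controller*, which acts on it. They identify the design of a joint equilibrium of schedulers and controllers as a largely open problem.

The obstacle is asynchrony. When the controllers receive private samples at different times, each wants to estimate the other's estimate, and so on without end. In [1] this hierarchy is closed with certainty-equivalent controllers, and the schedules are sought numerically within the Bernoulli class. We will see that those controllers need not be an equilibrium, because a player with fresher information can exploit its opponent's error.

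Our starting point is a feature of the model of [1] that is not used there. The scheduler sees the whole trajectory and both players' transmission times, so it knows every sample that the opposing controller has received. Since it pays per transmission, it has no reason to send only the state. Once the content of the packets is part of the design, one additional vector ends the hierarchy. Timing, content and control can then be optimized together by convex programming.

### A. Related Work

*1) Networked control systems:* Optimal scheduling for a single team goes back to [2], [3]. That the content of a packet should be designed was observed for lossy links in [4]. We use three tools from cooperative control: the splitting of the state according to who knows which noise terms [5], [6], second moments as design variables [7], and the lifting of a sampling interval to one discrete step [8]. Joint design of communication and control for cooperative, partially nested LQ teams is treated in [9].

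*2) Networked games:* Sampled-data games with a fixed common schedule were solved in [10]. Costly sampling has been studied when samples are revealed to both players [11], when the dynamics are decoupled [12], and when only one player is constrained [13], [14]. The schedules were left undetermined in the asynchronous model of [15]. In [14] the informed player is held to its full-information policy, and the saddle point is posed as an open question.

For fixed private observations, finite-dimensional equilibria are known when common beliefs do not depend on the strategies [16]. In general, best-response iterations produce controllers of growing order [17], and equilibria are described by fixed points in function spaces [18]. Our bilinear reformulation is an analogue of the sequence form of finite games [19].

To our knowledge, no exact joint saddle point was known for coupled dynamics with private, asynchronous transmissions on both sides. Our contributions are as follows. All concern slotted, state-independent timing, under the well-posedness conditions of Assumptions 1 and 2.

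1. **Exact Solution by Semidefinite Programming:** For open-loop schedules with a time-out, and schedulers that observe the inputs, we construct a finite-dimensional saddle point among all encoders and controllers (Theorem 1). The dimension and the prices are arbitrary, and the plant may be unstable.
2. **Schedulers that See Only the State:** For small prices, short slots and nondegenerate noise, we obtain a saddle point among all open-loop schedules, without a time-out and without observing the inputs (Theorem 2). Each player's gain solves a Riccati recursion driven by the *opponent's* schedule.
3. **Reactive Schedules:** With observed inputs, we prove that a saddle point exists when schedules may react to the opponent's timing, and we approximate its value with an explicit error bound (Theorem 3).

**Organization:** Section II formulates the game and Section III collects preliminaries. Section IV introduces the controllers and Section V states the main results. Section VI gives two examples and Section VII concludes. The longer proofs are in the Appendices.

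**Notations:** The opponent of player $i$ is $j=3-i$. We write $\|x\|_Q^2=x^\top Qx$, $\langle X,Y\rangle=\mathrm{tr}(XY)$ and $a\wedge b=\min(a,b)$. The pseudoinverse of $X$ is $X^\dagger$, and $\mathtt{Diag}[\cdot,\cdot]$ is a block diagonal matrix.

## II. Problem Formulation

Players $\mathrm P_1$ (the minimizer) and $\mathrm P_2$ (the maximizer) control
$$dx=(Ax+B_1u_1+B_2u_2)\,dt+G\,dW,\qquad x(t)\in\mathbb R^n. \tag{1}$$
Here $W$ is a standard Brownian motion and $x(0)$ is square integrable.

### A. Communication Model

Fix $h>0$, put $t_k=kh$, and call $[t_k,t_{k+1})$ *slot $k$*. Let $\gamma_{i,k}=1$ if scheduler $i$ transmits at $t_k$, and $\gamma_{i,k}=0$ otherwise. A transmission costs $\lambda_i\ge0$ and arrives at once. Both players transmit at $t_0$ free of charge.

As in [1], the *timing history* $\eta_k=(\gamma_{1,l},\gamma_{2,l})_{1\le l\le k}$ is public. The *age* of player $i$ is $a_{i,k}=k-\max\{l\le k:\gamma_{i,l}=1\}$.

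### B. Information Structures

Player $i$ has a private random seed $\theta_i$. The variables $\theta_1,\theta_2,x(0),W$ are independent. The *record* $\mathtt R_k$ consists of $x$ on $[0,t_k]$, both inputs on $[0,t_k)$, and $\eta_{k-1}$. A policy $\mu_i$ has three measurable parts:

1. a *schedule*, which chooses $\gamma_{i,k}$ from $(\theta_i,\eta_{k-1})$;
2. an *encoder*, which forms a packet of any size from $(\theta_i,\mathtt R_k)$ when $\gamma_{i,k}=1$;
3. a *controller*, which chooses the input on slot $k$ from $\theta_i$, $\eta_k$ and the packets it has received.

To keep expectations finite, we require the $L^2$ norm of the input on slot $k$ to be at most a square-integrable function of $\theta_i$ plus a multiple of the norm of the record (supremum norm for $x$, $L^2$ norm for the inputs). Both bounds may depend on $k$.

Let $\mathcal M^{\rm re}$ be the class of all such policies, which we call *reactive*. In the *open-loop* class $\mathcal M^{\rm ol}$, the schedule depends on $\theta_i$ alone. The class $\mathcal M^H\subset\mathcal M^{\rm ol}$ also imposes the *time-out* $a_{i,k}\le H-1$.

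**Remark 1.** The class $\mathcal M^{\rm ol}$ contains the Bernoulli policies of [1]. Our information structure enlarges that of [1] in two ways: a packet need not equal the state, and the encoder sees the opponent's input. Our policies use that input only to recover $GW$. If the ranges of $G$ and $B_j$ intersect trivially, player $i$ can recover $GW$ from $x$ and $u_i$ alone. Theorem 2 makes no use of the opponent's input.

### C. Objective and Equilibrium

Let $Q\succeq0$, $R_i\succ0$ and $N_i=B_iR_i^{-1}B_i^\top$.

**Assumption 1.** The equation
$$A^\top P+PA+Q+P(N_2-N_1)P=0 \tag{2}$$
has a solution $P\succeq0$ for which $\tilde A=A+(N_2-N_1)P$ is Hurwitz.

Let $J^*=\mathrm{tr}(PGG^\top)$ be the full-information value. The excess payoff over $m$ slots and the objective are
$$\begin{aligned}
J_m&=\mathbb E\Big[\int_0^{t_m}\!\big(\|x\|_Q^2+\|u_1\|_{R_1}^2-\|u_2\|_{R_2}^2-J^*\big)dt+\|x(t_m)\|_P^2-\|x(0)\|_P^2\\
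&\qquad\quad+\sum_{k=1}^{m-1}(\lambda_1\gamma_{1,k}-\lambda_2\gamma_{2,k})\Big],\qquad\quad J=J^*+\limsup_{m\to\infty}\frac{J_m}{mh}.
\end{aligned}\tag{3}$$
A *saddle point* in a class is a pair from it such that $J(\mu_1^*,\mu_2)\le J(\mu_1^*,\mu_2^*)\le J(\mu_1,\mu_2^*)$ for all $\mu_1,\mu_2$ in that class.

**Remark 2.** The terminal weight in (3) takes the place of a stability constraint. It does not affect $J$ when $\mathbb E\|x(t_m)\|^2=o(m)$, which holds at the saddle points of Theorems 1 and 2. The cross prices $\lambda_{12},\lambda_{21}$ of [1] do not affect best responses to the open-loop schedules of those theorems. These saddle points therefore remain Nash equilibria when the cross prices are added.

## III. Background and Preliminaries

Put $K_i=(-1)^iR_i^{-1}B_i^\top P$, $\Lambda_i=PN_iP$, $F_i=A+B_iK_i$ and $\tilde u_i=u_i-K_ix$. Itô's formula and (2) give
$$J_m=\mathbb E\Big[\int_0^{t_m}\big(\|\tilde u_1\|_{R_1}^2-\|\tilde u_2\|_{R_2}^2\big)dt+\sum_{k=1}^{m-1}(\lambda_1\gamma_{1,k}-\lambda_2\gamma_{2,k})\Big]. \tag{4}$$
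Exchanging the players changes only the sign of (4), so we will often argue for one player. Consider the Riccati equations
$$-\dot Y_i=F_i^\top Y_i+Y_iF_i+\Lambda_j+Y_iN_iY_i,\qquad Y_i(h)=0. \tag{5}$$
The solution $Y_1$ always exists, because $P-Y_1$ solves the Riccati equation of the LQ regulator $(A,B_1,Q,R_1)$ with terminal weight $P$.

**Assumption 2.** The solution $Y_2$ exists on $[0,h]$.

This is the conjugate-point condition of [10] for a single slot. It holds for all small $h$.

Let $\Phi_i$ be the transition matrix of $F_i+N_iY_i(t)$. Define $\bar Q_i=Y_i(0)\succeq0$, $\bar A_i=\Phi_i(h,0)$ and
$$\bar B_i=\Big(\int_0^h\Phi_i(h,t)N_i\Phi_i(h,t)^\top dt\Big)^{1/2},\qquad D_i=[\bar A_i\ \ \bar B_i],\qquad M_i=\mathtt{Diag}[\bar Q_i,-I].$$
The following lifting step is standard (cf. [8]).

**Lemma 1.** *Under Assumptions 1 and 2, consider on $[0,h]$*
$$\dot d=F_id+B_i\omega,\qquad g_i=\int_0^h\big(\|d\|_{\Lambda_j}^2-\|\omega\|_{R_i}^2\big)dt. \tag{6}$$

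1. *For $\nu\in\mathbb R^n$ and $y=(d(0),\nu)$, the input*
$$\omega(t)=R_i^{-1}B_i^\top\big(Y_i(t)d(t)+\Phi_i(h,t)^\top\bar B_i^\dagger\nu\big) \tag{7}$$
*gives $d(h)=D_iy$ and $g_i\ge y^\top M_iy$.*
2. *For any $\omega\in L^2$, put $\nu=\bar B_i^\dagger(d(h)-\bar A_id(0))$ and $y=(d(0),\nu)$. Then $d(h)=D_iy$ and $g_i\le y^\top M_iy$, with equality only for the input (7).*

*Proof.* Let $\omega'=\omega-R_i^{-1}B_i^\top Y_id$. By (5), $g_i=\|d(0)\|^2_{\bar Q_i}-\int\|\omega'\|_{R_i}^2$. Also $d(h)-\bar A_id(0)=\int\Phi_i(h,t)B_i\omega'\,dt$. This displacement ranges over the range of $\bar B_i$. The least energy that produces $\bar B_i\nu$ is $\|\bar B_i^\dagger\bar B_i\nu\|^2\le\|\nu\|^2$, and it is attained only by (7). In the second part, $\bar B_i^\dagger\bar B_i\nu=\nu$. ∎

## IV. Estimator-Controller Policy

Let $z(t)=\int_s^te^{A(t-r)}G\,dW(r)$, where $s\le t$ is the latest transmission time of either player. This is the part of the state that neither controller knows, and it can be computed from the record. Define
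$$C(t)=\int_0^te^{Ar}GG^\top e^{A^\top r}dr,\qquad C_a=C(ah),\qquad \zeta_a=\int_{ah}^{(a+1)h}\langle\Lambda_1-\Lambda_2,C(t)\rangle\,dt .$$

We call a policy of player $i$ *layered* if it has the following form. Its seed consists of a timing seed $\vartheta_i$ and independent vectors $\mathsf n_k\sim\mathcal N(0,I_n)$, the *dither*. The schedule does not use the dither. The packet is $(x(t_k),z(t_k^-))$. Within slots the controller runs
$$u_i=K_i\hat x_i+\omega_i,\qquad \dot{\hat x}_i=A\hat x_i+B_iu_i+B_jK_j(\hat x_i-d_i),\qquad \dot d_i=F_id_i+B_i\omega_i. \tag{8}$$
It starts from $d_i(0)=0$, and its only jumps are
$$\hat x_i(t_k)=x(t_k)\ \text{ if }\gamma_{i,k}=1,\qquad d_i(t_k)=(1-\gamma_{j,k})\big(d_i(t_k^-)+\gamma_{i,k}z(t_k^-)\big). \tag{9}$$
On slot $k$, $\omega_i$ is the input (7), shifted to that slot. Its parameter $\nu_k$ is linear in $(d_i(t_k),\mathsf n_k)$, with coefficients that are bounded functions of $(\vartheta_i,\eta_k)$.

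The vector $d_i$ is the part of the state that controller $i$ knows and controller $j$ does not. The term $\omega_i$ exploits it. The next result shows that a layered policy imposes the same structure on *every* opponent.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold. Let player $i$ use a layered policy and player $j$ any policy in $\mathcal M^{\rm re}$. Define*
$$\hat x_j=x-d_i-z,\qquad d_j=x-\hat x_i-z,\qquad \omega_j=u_j-K_j\hat x_j. \tag{10}$$
*For each $k$, put $s=k-a_{j,k}$. Let $\mathcal G_k$ be generated by $\vartheta_i$, $\theta_j$, $x(0)$, the path of $W$ on $[0,t_s]$, and $\mathsf n_0,\dots,\mathsf n_{s-1}$. Then:*

1. *The variables (10) satisfy (8)–(9) with $i$ and $j$ exchanged.*
2. *On slot $k$, $(d_j,\omega_j)$ is a function of $(\theta_j,\eta_k,\mathtt R_s,\hat x_i(t_s))$, hence $\mathcal G_k$-measurable. Given $\mathcal G_k$, the variables $(d_i,\omega_i,\nu_k)$ and $z$ are centered and independent on that slot, and $z(t_{k+1}^-)$ has covariance $C_{(a_{1,k}\wedge a_{2,k})+1}$.*
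3. *With $g_{l,k}$ denoting the integral (6) for $(d_l,\omega_l)$ on slot $k$,*
$$J_m=\sum_{k=0}^{m-1}\mathbb E\big[\zeta_{a_{1,k}\wedge a_{2,k}}+g_{2,k}-g_{1,k}\big]+\sum_{k=1}^{m-1}\mathbb E[\lambda_1\gamma_{1,k}-\lambda_2\gamma_{2,k}]. \tag{11}$$

*The conclusions remain true if $\theta_j$ is correlated with $x(0)$.*

*Proof.* See Appendix I. ∎

We write $y_{l,k}$ for the vector $y$ of Lemma 1 on slot $k$. We use the first part of the lemma for the layered player and the second part for its opponent.

## V. Equilibrium Scheduler Policy

### A. Reformulation as a Bilinear Game

An *age law* is a probability vector with $\pi(0)\ge\dots\ge\pi(H-1)\ge0$. Set $\pi(H)=0$ and
$$\Gamma_b(\pi)=\sum_{a=0}^{H-1}\big(\pi(a)-\pi(a+1)\big)C_{(a+1)\wedge b}.$$
A *plan* $\xi_i=(\pi_i,X_i)$ consists of an age law and $2n\times2n$ matrices $X_i(0),\dots,X_i(H-1)\succeq0$ whose upper left $n\times n$ blocks $\Sigma_i(b)$ satisfy
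$$\Sigma_i(0)=0,\qquad \Sigma_i(b+1)=D_iX_i(b)D_i^\top+\Gamma_{b+1}(\pi_i),\quad 0\le b\le H-2. \tag{12}$$
The matrix $X_i(b)$ will be the second moment of $y_{i,k}$ when the opponent's age is $b$. The plans form a closed convex set. The payoff
$$\begin{aligned}\mathcal B(\xi_1,\xi_2)={}&\lambda_1\pi_1(0)-\lambda_2\pi_2(0)+\sum_{a,b}\pi_1(a)\pi_2(b)\zeta_{a\wedge b}\\&+\sum_a\pi_1(a)\langle M_2,X_2(a)\rangle-\sum_b\pi_2(b)\langle M_1,X_1(b)\rangle\end{aligned} \tag{13}$$
is affine in each plan.

Each plan defines a layered policy $\mu[\xi_i]\in\mathcal M^H$. Its scheduler runs a counter with $\tilde a_0\sim\pi_i$. The counter moves from $a$ to $a+1$ with probability $\pi_i(a+1)/\pi_i(a)$, and to $0$ otherwise. The scheduler transmits at $k\ge1$ when $\tilde a_k=0$. The counter is stationary with law $\pi_i$, so the schedule is a stationary renewal process.

When $a_{j,k}=b$, the controller writes $X_i(b)=\begin{bmatrix}\Sigma&\Psi\\\Psi^\top&U\end{bmatrix}$ and uses
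$$\nu_k=\Psi^\top\Sigma^\dagger d_i(t_k)+(U-\Psi^\top\Sigma^\dagger\Psi)^{1/2}\,\mathsf n_k. \tag{14}$$
If $d_i(t_k)$ has second moment $\Sigma$, then $y_{i,k}$ has second moment $X_i(b)$.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold. For every plan $\xi_1$, every $\mu_2\in\mathcal M^H$ and every $m$, there is a plan $\xi_2$ with $\pi_2(b)=\frac1m\sum_{k<m}\Pr(a_{2,k}=b)$ and*
$$J_m(\mu[\xi_1],\mu_2)\le m\,\mathcal B(\xi_1,\xi_2)+\lambda_2. \tag{15}$$
*The symmetric statement holds for $\mathrm P_2$.*

*Proof.* See Appendix II. ∎

### B. Equilibrium Policies and Their Computation

Consider the following semidefinite program. Its variables are a plan $\xi_1$, a scalar $\beta$, and symmetric $n\times n$ matrices $Z(0),\dots,Z(H-1)$, with $Z(H)=0$.
$$\begin{aligned}
\inf\quad&\lambda_1\pi_1(0)+\beta\\
\text{s.t.}\quad&\pi_1(a)M_2+D_2^\top Z(a+1)D_2\preceq\mathtt{Diag}[Z(a),0],&&0\le a<H,\\
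&\sum_a\langle Z(a),C_{a\wedge\ell}\rangle+\sum_{b<\ell}\Big(\sum_a\pi_1(a)\zeta_{a\wedge b}-\langle M_1,X_1(b)\rangle\Big)-\lambda_2\le\ell\beta,&&1\le\ell\le H.
\end{aligned}\tag{16}$$
It has $O(Hn^2)$ variables and $2H$ matrix inequalities of size $2n$. Exchanging the players gives the program of $\mathrm P_2$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $H\ge1$.*

1. *The function $\mathcal B$ has a saddle point $(\xi_1^*,\xi_2^*)$, with value $V_H$. For all $m$ and all $\mu_1,\mu_2\in\mathcal M^H$,*
$$J_m(\mu[\xi_1^*],\mu_2)\le mV_H+\lambda_2,\qquad J_m(\mu_1,\mu[\xi_2^*])\ge mV_H-\lambda_1. \tag{17}$$
*Hence $(\mu[\xi_1^*],\mu[\xi_2^*])$ is a saddle point in $\mathcal M^H$ with value $J^*+V_H/h$. It keeps the state bounded in mean square.*
2. *The infimum in (16) is $V_H$. At any feasible point with objective $v$, the policy $\mu[\xi_1]$ guarantees $J_m\le mv+\lambda_2$ against $\mathcal M^H$.*
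3. *The game in $\mathcal M^{\rm ol}$ has a value $J^*+V_\infty/h$, and $-\lambda_1/H\le V_\infty-V_H\le\lambda_2/H$.*

*Proof.* See Appendix II. ∎

### C. Schedulers that See Only the State

Let $\rho_j(b)\in[0,1]$ be the probability that player $j$ stays silent after reaching age $b$, with $\rho_j(H-1)=0$. Starting from $S_i(H)=0$ and writing $S^+=\rho_j(b)S_i(b+1)$, define
$$L_i(b)=(I-\bar B_iS^+\bar B_i)^{-1}\bar B_iS^+\bar A_i,\qquad S_i(b)=\bar Q_i+\bar A_i^\top S^+\big(\bar A_i+\bar B_iL_i(b)\big). \tag{18}$$
The gain $L_i$ depends on the opponent's schedule and not on the player's own.

**Theorem 2.** *Suppose Assumption 1 holds and $w_i:=\mathrm{tr}(\Lambda_iGG^\top)>0$ for $i=1,2$. There is $\tau_0>0$, depending only on $A,B_i,G,Q,R_i$, with the following property. If some integer $H\ge2$ satisfies*
$$Hh\le\tau_0\qquad\text{and}\qquad\lambda_i\le w_i(Hh)^2/48,\quad i=1,2,$$
*then the game has a saddle point in $\mathcal M^{\rm ol}$ with value $J^*+V_H/h$. It keeps the state bounded in mean square and has the following form.*

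1. *Each packet consists of two $n$-vectors, computed from state samples and the timing history alone.*
2. *Each schedule is a stationary renewal process whose gaps take one value or two consecutive values.*
3. *Each controller has the form (7)–(9), with $\nu_k=L_i(a_{j,k})d_i(t_k)$ and with the second vector of the packet in place of $z(t_k^-)$. If the opponent's age would reach $H$, which never happens at the equilibrium, the player proceeds as if the opponent had transmitted.*

*Proof.* See Appendix III. ∎

The two inequalities hold for all small $h$, $\lambda_1$ and $\lambda_2$, as one sees by taking $H=\lfloor\tau_0/h\rfloor$.

### D. Reactive Schedules

Fix a horizon $m$ and consider timing histories $\eta$ of length $k<m$. Let $a(\eta)$ be the smaller of the two ages. Let $\gamma_i(\eta)$ be the last decision of player $i$, taken as $0$ for the empty history. For a given player, $\eta\alpha0$ and $\eta\alpha1$ denote the extensions in which that player chooses $\alpha$ and the opponent is silent or transmits, respectively.

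A *script* at $\eta$ is a sequence $\sigma\in\{0,1\}^{m-1-k}$ of future decisions, to be followed until the opponent next transmits. A *reactive plan* consists of numbers $p_i(\eta,\sigma)\ge0$ and matrices $X_i(\eta,\sigma)\succeq0$ with upper left blocks $\Sigma_i(\eta,\sigma)$. With $r_i(\eta)=\sum_\sigma p_i(\eta,\sigma)$, they must satisfy
$$\begin{gathered}
r_i(\emptyset)=1,\qquad p_i(\eta\alpha0,\sigma)=p_i(\eta,\alpha\sigma),\qquad r_i(\eta\alpha1)=r_i(\eta\alpha0),\\
\Sigma_i(\emptyset,\sigma)=\Sigma_i(\eta\alpha1,\sigma)=0,\\
\Sigma_i(\eta\alpha0,\sigma)=D_iX_i(\eta,\alpha\sigma)D_i^\top+\alpha\,p_i(\eta,\alpha\sigma)\,C_{a(\eta)+1}.
\end{gathered}\tag{19}$$
The payoff is
$$\begin{aligned}\mathcal B^{(m)}={}&\sum_\eta r_1(\eta)r_2(\eta)\big(\zeta_{a(\eta)}+\lambda_1\gamma_1(\eta)-\lambda_2\gamma_2(\eta)\big)\\&+\sum_{\eta,\sigma}\big(r_1(\eta)\langle M_2,X_2(\eta,\sigma)\rangle-r_2(\eta)\langle M_1,X_1(\eta,\sigma)\rangle\big).\end{aligned} \tag{20}$$
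This is again a finite-dimensional bilinear game, although its size is exponential in $m$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. For every $m$, $\mathcal B^{(m)}$ has a saddle point, with value $V^{(m)}$. The game (3) has a saddle point in $\mathcal M^{\rm re}$, obtained by concatenating layered policies. Its value is $J^*+V^{\rm re}/h$, where for every $m$*
$$\frac{V^{(m)}-\lambda_2}{m}\le V^{\rm re}\le\frac{V^{(m)}+\lambda_1}{m}.$$

*Proof.* See Appendix IV. ∎

## VI. Performance Evaluation

**Example 1 (Certainty equivalence fails).** Theorem 2 of [1] states that, for any fixed schedules, the controllers $u_i=K_i\hat x_i$ form an equilibrium. There $\hat x_i$ follows $\tilde A$ and is reset to each received sample.

Take $n=1$, $A=-2$ and $B_i=R_i=Q=G=1$, which satisfy the hypotheses of [1]. Then $P=1/4$, $\tilde A=-2$, $F_2=-7/4$ and $\Lambda_1=1/16$. Let $\mathrm P_2$ transmit at every $t_k$, and let $\mathrm P_1$ stay silent independently with probability $p\in(0,1)$. The proposed controller of $\mathrm P_1$ is then layered, with $d_1=\omega_1=0$, and the payoff of the proposed pair is finite.

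For the proposed controller of $\mathrm P_2$, (10) gives $\omega_2=\frac14\big(e^{-2(t-t_k)}d_2(t_k)-d_2\big)$. Therefore
$$\dot\omega_2=-\tfrac1{16}d_2-\tfrac94\omega_2.$$
By (5), every input (7) satisfies instead $\dot\omega_2=-\frac1{16}d_2+\frac74\omega_2$. Both equations can hold on a slot only if $d_2(t_k)=0$.

By Lemma 1, $\mathrm P_2$ can switch to the input (7) with the same end point and gain $\kappa\,d_2(t_k)^2$ in slot $k$, for a constant $\kappa>0$. This leaves every $x(t_k)$ unchanged. It needs only state samples, since $d_2(t_k)=x(t_k)-\hat x_1(t_k)$. As $\mathbb E\,d_2(t_k)^2\ge pC_1$ for $k\ge1$, the objective increases strictly.

So the proposed pair is not an equilibrium, even in the model of [1]. The proof there resets $\mathrm P_2$'s estimate of $\hat x_1$ to the state at each sample of $\mathrm P_2$. In this example $\mathrm P_2$ knows $\hat x_1$ exactly.

**Example 2 (Randomization and dither occur).** Take $n=1$, $A=-1$, $Q=2$, $B_i=R_i=G=1$, $H=2$ and $\pi/4<h<\pi/2$. Then $P=1$, $F_2=0$ and $\bar Q_2=\bar B_2^2=\tan h$.

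Let $q=\pi_1(1)\in[0,1/2]$. Let $U$ be the lower right entry of $X_2(0)$, which is the variance of the maximizer's dither. It enters (13) only through the term $(q/\cos^2h-1)U$. At a saddle point of $\mathcal B$ we must therefore have $q\le\cos^2h<1/2$.

If $U=0$ and $\lambda_1$ is large, $\mathrm P_1$ gains by raising $q$. Hence for large $\lambda_1$ we have $U>0$, which forces $q=\cos^2h$. The minimizer mixes gaps of one and two slots, and the maximizer injects noise to deter a lower rate.

## VII. Conclusions & Discussion

Treating the content of the packets as a design variable makes the co-design game convex, for slotted and state-independent timing. With observed inputs, the open-loop game with a time-out is solved by one semidefinite program, and the reactive game has a saddle point. For small prices, short slots and nondegenerate noise, state observations suffice and the equilibrium is essentially periodic.

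We have not solved the game in which packets are forced to equal the state, nor the game with unobserved inputs at large prices. Event-triggered schedules also remain open. Silence then carries information to both controllers, and the orthogonality in Proposition 1 is lost.

## Appendix I: Proof of Proposition 1

Put $c=\hat x_i-d_i$. By (10), $c=\hat x_j-d_j$ and $x=c+d_1+d_2+z$. Within a slot, (1) and (8) give
$$\dot c=\tilde Ac,\qquad \dot{\hat x}_j=A\hat x_j+B_ju_j+B_iK_ic. \tag{21}$$
Subtracting gives $\dot d_j=F_jd_j+B_j\omega_j$.

Every transmission resets $z$ to zero. If $j$ transmits, then $d_i=0$, so $\hat x_j=x$. If $j$ is silent, then $d_i+z$ does not jump, so neither does $\hat x_j$. If $i$ transmits, then $d_j=0$. If only $j$ transmits, then $d_j$ jumps by $z(t_k^-)$. This proves the first claim.

Now condition on $(\vartheta_i,\theta_j,x(0))$. This fixes all transmission times and does not change the law of $W$ and the dither.

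Player $j$ receives no packet during $(t_s,t_{k+1})$, so $u_j$ is there a function of $(\theta_j,\eta_k,\mathtt R_s)$. On this interval $(c,\hat x_j)$ starts from $(\hat x_i(t_s),x(t_s))$ and follows (21). Its only jumps set $c$ equal to $\hat x_j$ at transmissions of $i$. Hence $d_j=\hat x_j-c$ and $\omega_j$ have the stated dependence.

Let $s'=k-(a_{1,k}\wedge a_{2,k})$. Since $d_i(t_s)=0$, the variables $(d_i,\omega_i,\nu_k)$ on slot $k$ are linear in $\mathsf n_s,\dots,\mathsf n_k$ and in the increments of $W$ on $[t_s,t_{s'}]$. The process $z$ is linear in the increments after $t_{s'}$, and has covariance $C(t-t_{s'})$. This proves the second claim.

Finally,
$$\tilde u_1=\omega_1-K_1(d_2+z),\qquad\tilde u_2=\omega_2-K_2(d_1+z). \tag{22}$$
By the second claim, all cross terms vanish when (22) is inserted in (4). This gives (11). Independence of $\theta_j$ and $x(0)$ was not used. ∎

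## Appendix II: Proofs of Proposition 2 and Theorem 1

### A. Proof of Proposition 2

Since $a_{2,0}=0$,
$$m\big(\pi_2(b)-\pi_2(b+1)\big)=\Pr(a_{2,m-1}=b)+\sum_{k\le m-2}\Pr(a_{2,k}=b,\ \gamma_{2,k+1}=1). \tag{23}$$
So $\pi_2$ is an age law. We bound the terms of (11) in turn.

*Timing terms.* The counter of $\mathrm P_1$ is independent of $\theta_2$, and $a_{1,k}=\tilde a_k\wedge k$. Since $a_{2,k}\le k$, we have $a_{1,k}\wedge a_{2,k}=\tilde a_k\wedge a_{2,k}$. Hence the $\zeta$ terms sum to $m\sum_{a,b}\pi_1(a)\pi_2(b)\zeta_{a\wedge b}$. The prices sum to $(m-1)\lambda_1\pi_1(0)-\lambda_2(m\pi_2(0)-1)$.

*The layer of $\mathrm P_1$.* We show by induction that $\mathbb E[y_{1,k}y_{1,k}^\top\mid\theta_2]=X_1(a_{2,k})$. By (14), it suffices to check the upper left block. This block is zero when $\mathrm P_2$ has just transmitted. Otherwise, with $b=a_{2,k}$,
$$d_1(t_{k+1})=D_1y_{1,k}+\gamma_{1,k+1}z(t_{k+1}^-).$$
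The two summands are orthogonal by Proposition 1. Since $\Pr(\tilde a_k=a,\gamma_{1,k+1}=1)=\pi_1(a)-\pi_1(a+1)$, the second has second moment $\Gamma_{b+1}(\pi_1)$. The claim follows from (12). By Lemma 1,
$$\sum_{k<m}\mathbb E\,g_{1,k}\ge m\sum_b\pi_2(b)\langle M_1,X_1(b)\rangle.$$

*The layer of $\mathrm P_2$.* Put
$$X'(a)=\frac1m\sum_{k<m}\mathbb E[y_{2,k}y_{2,k}^\top\mid\tilde a_k=a]$$
if $\pi_1(a)>0$, and $X'(a)=0$ otherwise. By Lemma 1, $\sum_k\mathbb E\,g_{2,k}\le m\sum_a\pi_1(a)\langle M_2,X'(a)\rangle$.

Let $\Sigma'(a)$ be the upper left block of $X'(a)$. Then $\Sigma'(0)=0$. Given $\tilde a_k$, the next step of the counter is independent of $(y_{2,k},\gamma_{2,k+1},z(t_{k+1}^-))$. If $\pi_1(a+1)>0$, then $d_2(0)=0$, Proposition 1 and (23) give
$$\begin{aligned}\Sigma'(a+1)&=\frac1m\sum_{k\le m-2}\Big(D_2\,\mathbb E[y_{2,k}y_{2,k}^\top\mid\tilde a_k=a]\,D_2^\top+\mathbb E\big[\gamma_{2,k+1}C_{(a\wedge a_{2,k})+1}\big]\Big)\\&\preceq D_2X'(a)D_2^\top+\Gamma_{a+1}(\pi_2).\end{aligned}$$
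The resulting inequality is trivial if $\pi_1(a+1)=0$. Call its slack $E(a)\succeq0$.

Put $\Delta(0)=0$ and $\Delta(a+1)=\bar A_2\Delta(a)\bar A_2^\top+E(a)$. Then $X_2(a)=X'(a)+\mathtt{Diag}[\Delta(a),0]$ satisfies (12). Moreover $\langle M_2,X_2(a)\rangle\ge\langle M_2,X'(a)\rangle$, since $\bar Q_2\succeq0$. Adding the three bounds gives (15). ∎

### B. Proof of Theorem 1

*Part 1.* We use the following minimax theorem [20, Ch. VI, Prop. 2.2]. A continuous convex–concave function $\mathcal B$ on a product of nonempty closed convex subsets of Euclidean spaces has a saddle point, provided there are $\xi_1^\circ,\xi_2^\circ$ such that
$$\mathcal B(\xi_1^\circ,\xi_2)\to-\infty\ \text{ as }\|\xi_2\|\to\infty,\qquad\mathcal B(\xi_1,\xi_2^\circ)\to+\infty\ \text{ as }\|\xi_1\|\to\infty. \tag{24}$$

Let $\xi_1^\circ$ be any plan with $\pi_1^\circ(a)$ proportional to $\varepsilon^a$. For a plan $\xi_2$, put
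$$T=\sum_a\pi_1^\circ(a)\,\mathrm{tr}X_2(a),\qquad T'=\sum_a\pi_1^\circ(a)\,\mathrm{tr}\,\Sigma_2(a).$$
By (12), $T'\le\varepsilon\|D_2\|^2T+\text{const}$. Hence, for small $\varepsilon>0$,
$$\mathcal B(\xi_1^\circ,\xi_2)\le(1+\|\bar Q_2\|)T'-T+\text{const}\le-T/2+\text{const}. \tag{25}$$
This and its symmetric counterpart prove (24). Proposition 2 then gives (17).

When both players are layered, the variables (10) coincide with the controller states of player $j$, because they solve the same equations. By (22), the expected energy of each $\tilde u_i$ per slot is then bounded. Since $dx=(\tilde Ax+B_1\tilde u_1+B_2\tilde u_2)dt+G\,dW$ and $\tilde A$ is Hurwitz, the state is bounded in mean square.

*Part 2.* Let $\pi^\ell$ be the uniform law on $\{0,\dots,\ell-1\}$, which corresponds to period $\ell$. Then $\Gamma_a(\pi^\ell)=C_{a\wedge\ell}/\ell$. Every age law $\pi$ is the convex combination of the $\pi^\ell$ with weights $\ell(\pi(\ell-1)-\pi(\ell))$.

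At a feasible point of (16), pair the matrix inequalities with $X_2(a)$, sum, and use (12). This gives
$$\sum_a\pi_1(a)\langle M_2,X_2(a)\rangle\le\sum_a\langle Z(a),\Gamma_a(\pi_2)\rangle. \tag{26}$$
The resulting bound on $\mathcal B$ is affine in $\pi_2$. By the scalar constraints, it is at most $v$ at every $\pi^\ell$. Thus $V_H\le\sup_{\xi_2}\mathcal B(\xi_1,\xi_2)\le v$, and Proposition 2 gives the guarantee.

Conversely, take $\xi_1=(1-t)\xi_1^*+t\xi_1^\circ$ with $0<t<1$. Then $\mathcal B(\xi_1,\cdot)\le V_H+O(t)$, and $\mathcal B(\xi_1,\cdot)$ tends to $-\infty$ at infinity.

Consider deterministic sequences $y_a=(d_a,\nu_a)$ with $d_{a+1}=D_2y_a$. If $d_0=0$, every positive multiple of $(y_ay_a^\top)_a$ can be added to a plan. Hence $\sum_a\pi_1(a)y_a^\top M_2y_a$ is negative definite in $(\nu_a)_a$. So for each $a$, the maximum of $\sum_{b\ge a}\pi_1(b)y_b^\top M_2y_b$ given $d_a$ is a quadratic form $d_a^\top Z(a)d_a$, attained by linear feedback.

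By dynamic programming, these $Z(a)$ satisfy the matrix inequalities in (16). Plans that use the optimal feedback achieve equality in (26). With the least feasible $\beta$, the objective therefore equals $\max_{\xi_2}\mathcal B(\xi_1,\xi_2)\le V_H+O(t)$. Now let $t\to0$.

*Part 3.* Let $\mathrm P_1$ use $\mu[\xi_1^*]$ with *padding*: whenever the age of $\mathrm P_2$ would reach $H$, it proceeds as if $\mathrm P_2$ had transmitted.

Given $\mu_2\in\mathcal M^{\rm ol}$, let $\mu_2'\in\mathcal M^H$ send empty packets at those instants and otherwise act as $\mu_2$. The padded policy against $\mu_2$ produces the same trajectories as the unpadded one against $\mu_2'$. Let $\xi_2$ be the plan that Proposition 2 assigns to $\mu_2'$. The expected number of empty packets is at most $m\pi_2(H-1)$. Hence
$$J_m\le m\big(\mathcal B(\xi_1^*,\xi_2)+\lambda_2\pi_2(H-1)\big)+\lambda_2. \tag{27}$$
Since $\pi_2(H-1)\le1/H$, player $\mathrm P_1$ guarantees $V_H+\lambda_2/H$ per slot. Likewise $\mathrm P_2$ guarantees $V_H-\lambda_1/H$. Letting $H\to\infty$ shows that the upper and lower values agree. ∎

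## Appendix III: Proof of Theorem 2

Put $\tau=Hh$. The constants in $O(\cdot)$ depend only on $A,B_i,G,Q,R_i$. We decrease $\tau_0$ finitely many times, first so that Assumption 2 holds.

**Step 1: Estimates.** We have $\bar A_i=I+O(h)$, $\bar B_i^2=O(h)$ and $\bar Q_i=h\Lambda_j+O(h^2)$. As long as $\|S^+\|\le1$, (18) gives $I-\bar B_iS^+\bar B_i\succeq I/2$ and $S_i(b)=\bar Q_i+S^+ +O(h\|S^+\|)$. By induction, uniformly in $\rho_j$,
$$S_i(b)=O(\tau),\qquad L_i(b)=O(\sqrt h\,\tau),\qquad S_i(b)=h\Lambda_j+\rho_j(b)S_i(b+1)+O(h\tau). \tag{28}$$
In particular, $\bar A_i+\bar B_iL_i(b)=I+O(h)$. For $\nu=L_i(b)d$ and $y=(d,\nu)$ we have $\nu=\bar B_iS^+D_iy$, so the input (7) is $O(\|d\|)$.

For general $y=(d,\nu)$, completing the square gives
$$\|d\|^2_{S_i(b)}-y^\top M_iy-\rho_j(b)\|D_iy\|_{S_i(b+1)}^2=\|\nu-L_i(b)d\|^2_{I-\bar B_iS^+\bar B_i}. \tag{29}$$
Suppose $\pi_j(b+1)=\rho_j(b)\pi_j(b)$ for all $b$. Pair (29) with $\pi_j(b)X_i(b)$, sum, and use (12). We obtain
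$$\sum_b\pi_j(b)\langle M_i,X_i(b)\rangle\le\sum_b\pi_j(b)\langle S_i(b),\Gamma_b(\pi_i)\rangle. \tag{30}$$
Equality holds for the *Riccati plan* $X_i(b)=\begin{bmatrix}I\\L_i(b)\end{bmatrix}\Sigma_i(b)\begin{bmatrix}I\\L_i(b)\end{bmatrix}^\top$. If $\pi_j$ has full support, it holds for no other plan with age law $\pi_i$.

**Step 2: A saddle point made of Riccati plans.** Restrict both players to plans with $\pi_i(H-1)\ge\varepsilon'$. For small $\varepsilon'>0$, the plans $\xi_i^\circ$ in (24) remain feasible, so the restricted game has a saddle point. By (30), it consists of Riccati plans.

Let $\varepsilon'\to0$ along a sequence for which $(\rho_1,\rho_2)$ converges. Riccati plans depend continuously on $(\rho_1,\rho_2)$, so the saddle points converge to Riccati plans $(\xi_1^*,\xi_2^*)$. The limit also specifies $\rho_j$ at ages that are never reached.

For any plan $\xi_i$ and $0<t<1$, the plan $(1-t)\xi_i+t\xi_i^\circ$ is eventually feasible. Passing to the limit, and then letting $t\to0$, shows that $(\xi_1^*,\xi_2^*)$ is a saddle point of $\mathcal B$. For these plans, (14) reads $\nu_k=L_i(a_{j,k})d_i(t_k)$ almost surely.

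**Step 3: The gaps.** In this step, write $\xi_2^*=(\pi_2,X_2)$. By (30), the minimum of $\mathcal B(\xi_1,\xi_2^*)$ over $X_1$ is affine in $\pi_1$. At $\pi^\ell$ it equals $f(\ell)/\ell-\lambda_2\pi_2(0)$, where
$$f(\ell)=\lambda_1+\sum_{a<\ell}\Big(\langle M_2,X_2(a)\rangle+\sum_b\pi_2(b)\zeta_{a\wedge b}\Big)-\sum_b\pi_2(b)\langle S_1(b),C_{\ell\wedge b}\rangle.$$
Every gap used by $\xi_1^*$ therefore attains $\beta^*=\min_{1\le\ell\le H}f(\ell)/\ell$.

Write $f(a+1)-f(a)=\phi(a)-U(a)$, where $U(a)=\mathrm{tr}(L_2(a)\Sigma_2(a)L_2(a)^\top)\ge0$ and
$$\phi(a)=\langle\bar Q_2,\Sigma_2(a)\rangle+\sum_b\pi_2(b)\zeta_{a\wedge b}-\sum_{b>a}\pi_2(b)\langle S_1(b),C_{a+1}-C_a\rangle.$$
Put $q_a=\sum_{b>a}\pi_2(b)$. We estimate the change in each of the three terms of $\phi$ from $a$ to $a+1$.

- Summation by parts gives $\Gamma_{a+1}(\pi_2)=\sum_{b\le a}\pi_2(b)(C_{b+1}-C_b)=h(1-q_a)GG^\top+O(h\tau)$. By (12), $\Sigma_2(a)=O(ah)$ and $\Sigma_2(a+1)-\Sigma_2(a)=\Gamma_{a+1}(\pi_2)+O(h\tau)$. The first term changes by $h^2(1-q_a)w_1+O(h^2\tau)$.
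- The second term changes by $q_a(\zeta_{a+1}-\zeta_a)=h^2q_a(w_1-w_2)+O(h^2\tau)$.
- The third term changes by $\pi_2(a+1)\langle S_1(a+1),C_{a+1}-C_a\rangle+O(h^2\tau)$. Summing the last relation in (28) with weights $\pi_2(b)$ over $b>a$ gives $\pi_2(a+1)S_1(a+1)=hq_a\Lambda_2+O(h\tau)$. So the change is $h^2q_aw_2+O(h^2\tau)$.

Therefore $\phi(a+1)-\phi(a)=h^2(w_1+O(\tau))>0$.

Let $\ell_-$ and $\ell_+$ be the smallest and largest gaps used by $\xi_1^*$, and suppose $\ell_-<\ell_+-1$. Since $\rho_1(\ell_+-1)=0$, we have $U(\ell_+-1)=0$. Then
$$\phi(\ell_+-1)=f(\ell_+)-f(\ell_+-1)\le\beta^*\le f(\ell_-+1)-f(\ell_-)\le\phi(\ell_-).$$
This contradicts the strict increase of $\phi$. So $\ell_+\le\ell_-+1$, and the same holds for $\mathrm P_2$.

Since $U(a)=O(ah^2\tau^2)$, we also have $f(\ell)=\lambda_1+\ell\phi(0)+\binom\ell2h^2(w_1+O(\tau))$. Choose $\tau_0$ so that this $O(\tau)$ term is at most $w_1/6$ in absolute value. For $\ell=\lfloor H/2\rfloor$ we have $\ell-1\le(H-1)/2$ and $(H-1)\ell\ge H^2/6$. The bound on $\lambda_1$ then gives
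$$\frac{f(H)-\lambda_1}{H}-\frac{f(\ell)}{\ell}\ge\frac{(H-1)h^2w_1}{8}-\frac{\lambda_1}{\ell}\ge0.$$
Thus a gap of length $H$ brings no gain even when it is free. By affinity and symmetry, for all plans,
$$\mathcal B(\xi_1,\xi_2^*)-\lambda_1\pi_1(H-1)\ge V_H\ge\mathcal B(\xi_1^*,\xi_2)+\lambda_2\pi_2(H-1). \tag{31}$$

**Step 4: Dispensing with the inputs.** Let the scheduler of $\mathrm P_1$ simulate both equilibrium controllers, with the gains $L_i$. In this step $(\hat x_i,d_i,\omega_i)$ denote the simulated variables. The scheduler replaces $z$, both in its packets and in the simulation, by
$$\hat z=x-\hat x_1-d_2.$$
This uses only state samples and timing.

The flows and jumps (8)–(9) preserve the identity $\hat x_1-d_1=\hat x_2-d_2$, and every transmission resets $\hat z$ to zero. Let $\mu_2\in\mathcal M^H$ be arbitrary, and put $\delta=u_2-K_2\hat x_2-\omega_2$. Then
$$d\hat z=(A\hat z+B_2\delta)dt+G\,dW,\qquad\tilde u_1=\omega_1-K_1(d_2+\hat z),\qquad\tilde u_2=\delta+\omega_2-K_2(d_1+\hat z).$$

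Given the timing, $(d_1,d_2,\hat z)$ is a linear system driven by $W$ and $\delta$. Denote its response to $W$ by a superscript $0$ and its response to $\delta$ by a prime. Then (4) splits as
$$J_m=J_m^0+2\sum_{k<m}I_k+J_m',$$
where $I_k$ is the cross term on slot $k$ and $J_m'$ is quadratic in $\delta$. Write $\|\delta\|_m^2=\mathbb E\int_0^{t_m}\|\delta\|_{R_2}^2dt$.

*The nominal term.* The term $J_m^0$ is the payoff of $\mu[\xi_1^*]$ against the layered policy with the schedule of $\mu_2$ and the gains $L_2$. It therefore obeys (15).

*The quadratic term.* An impulse in $\delta$ enters $\hat z$ and leaves it at the next transmission. It is erased once both players have transmitted, hence within time $\tau$. By Step 1, its effect is bounded until then. So
$$\|\tilde u_1'(t)\|+\|\tilde u_2'(t)-\delta(t)\|\le O(1)\int_{\max(t-\tau,0)}^t\|\delta(r)\|\,dr.$$
By Young's convolution inequality, $J_m'\le-(1-O(\tau))\|\delta\|_m^2\le-\frac12\|\delta\|_m^2$.

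*The cross terms.* Up to the end of slot $k$, both $u_2$ and the simulated input of $\mathrm P_2$ are $\mathcal G_k$-measurable. So are $\delta$ and all primed variables. By Proposition 1, conditioning on $\mathcal G_k$ replaces $\tilde u_1^0$ by $-K_1d_2^0$ and $\tilde u_2^0$ by $\omega_2^0$.

There is no dither, so these two quantities vanish unless $a_{2,k}<a_{1,k}$. In that case $d_1'=\omega_1'=0$. The variable $e'=d_2'+\hat z'$ then satisfies $\tilde u_1'=-K_1e'$ and $\dot e'=F_2e'+B_2\tilde u_2'$. Hence
$$I_k=\mathbb E\int_{t_k}^{t_{k+1}}\big(d_2^{0\top}\Lambda_1e'-\omega_2^{0\top}R_2\tilde u_2'\big)dt.$$

Put $a=a_{1,k}$. By Lemma 1 and (29), the quadratic form
$$\|d(0)\|^2_{S_2(a)}-g_2-\rho_1(a)\|d(h)\|^2_{S_2(a+1)}$$
is nonnegative on solutions of (6), and it vanishes at $(d_2^0,\omega_2^0)$. So the associated bilinear form vanishes between $(d_2^0,\omega_2^0)$ and $(e',\tilde u_2')$. This gives $I_k=\mathbb E[\psi_k-\rho_1(a_{1,k})\psi_k^+]$, where
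$$\psi_k=d_2^0(t_k)^\top S_2(a_{1,k})e'(t_k),\qquad\psi_k^+=d_2^0(t_{k+1}^-)^\top S_2(a_{1,k}+1)e'(t_{k+1}^-).$$

If $\mathrm P_1$ transmits at $t_{k+1}$, then $\psi_{k+1}=0$. Otherwise $e'$ does not jump, and the jump of $d_2^0$ is centered given $\mathcal G_k$. So $\mathbb E\psi_{k+1}=\mathbb E[(1-\gamma_{1,k+1})\psi_k^+]$.

For $k\ge H$, the age $a_{1,k}$ equals the counter. Given the counter, its next step is independent of $\psi_k^+$. Hence $I_k=\mathbb E\psi_k-\mathbb E\psi_{k+1}$ for $k\ge H$.

The sum of the $I_k$ thus reduces to at most $2H+2$ boundary terms. The second moments of $d_2^0$ are uniformly bounded, so each term is at most a constant times $\|\delta\|_m$. Combining this with the quadratic term gives $J_m\le J_m^0+\kappa$, with $\kappa$ independent of $m$ and $\mu_2$.

**Step 5: Dispensing with the time-out.** Apply padding to the policy of Step 4. Then (27) holds for every $\mu_2\in\mathcal M^{\rm ol}$, with $\kappa$ added on the right. By (31), $J_m\le mV_H+\lambda_2+\kappa$.

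The symmetric policy of $\mathrm P_2$ guarantees $J_m\ge mV_H-\text{const}$. Hence the pair is a saddle point in $\mathcal M^{\rm ol}$. When both players use it, $\delta=0$ and no padding occurs, so the state is bounded in mean square by Theorem 1. ∎

## Appendix IV: Proof of Theorem 3

**Step 1: The bilinear game.** Let $\xi_1^\circ$ be a reactive plan in which the decisions of $\mathrm P_1$ are independent, with probability of silence $\varepsilon$. All its weights $p_1^\circ$ are positive. Put
$$T=\sum_{\eta,\sigma}r_1^\circ(\eta)\,\mathrm{tr}X_2(\eta,\sigma),\qquad T'=\sum_{\eta,\sigma}r_1^\circ(\eta)\,\mathrm{tr}\,\Sigma_2(\eta,\sigma).$$
By (19), the weights $p_2$ are at most $1$, and $T'\le\varepsilon\|D_2\|^2T+\text{const}$. So (25) and (24) hold as before, and $\mathcal B^{(m)}$ has a saddle point.

Mixing the optimal plan with $\xi_1^\circ$ gives, for any $\varepsilon'>0$, a plan $\xi_1$ with positive weights and $\sup_{\xi_2}\mathcal B^{(m)}(\xi_1,\xi_2)\le V^{(m)}+\varepsilon'$.

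**Step 2: Realization.** At time $0$ and after each transmission of $\mathrm P_2$, player $\mathrm P_1$ draws a new script, independently, with probabilities $p_1(\eta,\sigma)/r_1(\eta)$. At history $\eta$ with remaining script $\sigma$, it uses (14) with the matrix $X_1(\eta,\sigma)/p_1(\eta,\sigma)$. This is a layered policy. By (19) and Proposition 1, that matrix is the second moment of $y_{1,k}$ given $(\vartheta_1,\theta_2)$.

Let $\mu_2\in\mathcal M^{\rm re}$. Given $\theta_2$, its schedule is deterministic. Let $\chi(\eta)$ indicate that this schedule is consistent with $\eta$. Let $\sigma_2(\eta)$ be the decisions it takes after $\eta$ if $\mathrm P_1$ stays silent.

By induction, given $\theta_2$, play reaches $\eta$ with remaining script $\sigma$ for $\mathrm P_1$ with probability $p_1(\eta,\sigma)\chi(\eta)$. Define
$$p_2(\eta,\sigma)=\mathbb E\big[\chi(\eta)\mathbf 1\{\sigma_2(\eta)=\sigma\}\big],\qquad X_2(\eta,\sigma)=\frac{\mathbb E\big[\mathbf 1\{\eta_k=\eta,\ \sigma_2(\eta)=\sigma\}\,y_{2,k}y_{2,k}^\top\big]}{r_1(\eta)}.$$
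Then $\Pr(\eta_k=\eta)=r_1(\eta)r_2(\eta)$, and the first two lines of (19) hold.

For the third line, use Proposition 1. On $\{\eta_k=\eta\}$, the vector $y_{2,k}$ depends on the scripts of $\mathrm P_1$ only through those drawn before the last transmission of $\mathrm P_2$. It does not depend on the current script. Given $\eta_k=\eta$, the decision $\gamma_{1,k+1}$ is therefore independent of $(\theta_2,y_{2,k})$. It equals $0$ with probability $r_1(\eta')/r_1(\eta)$, where $\eta'$ is either extension in which $\mathrm P_1$ is silent.

On that event, $d_2(t_{k+1})=D_2y_{2,k}+\gamma_{2,k+1}z(t_{k+1}^-)$. Taking second moments gives the third line of (19). So $\xi_2=(p_2,X_2)$ is a reactive plan. By (11) and Lemma 1,
$$J_m\le\mathcal B^{(m)}(\xi_1,\xi_2)\le V^{(m)}+\varepsilon'.$$
The same construction works for $\mathrm P_2$.

**Step 3: Concatenation.** The payoff (4) is a sum over slots. To play a *block* of length $m$, a player transmits, restarts as though both players had transmitted, and uses the policy of Step 2 with a fresh seed.

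The opponent's continuation is a reactive policy whose seed includes the past. By the last sentence of Proposition 1, Step 2 applies to it. Hence a block of $\mathrm P_1$ contributes at most $V^{(m)}+\lambda_1+\varepsilon'$, and a block of $\mathrm P_2$ contributes at least $V^{(m)}-\lambda_2-\varepsilon'$.

Play blocks of length $m$ for $\mathrm P_1$ against blocks of length $m'$ for $\mathrm P_2$ over $mm'$ slots. Letting $\varepsilon'\to0$ gives
$$\frac{V^{(m')}-\lambda_2}{m'}\le\frac{V^{(m)}+\lambda_1}{m}.$$
So $V^{\rm re}=\lim V^{(m)}/m$ exists and satisfies the stated bounds.

Finally, let $\mathrm P_1$ play blocks of lengths $1,2,3,\dots$ with $\varepsilon'=1$. A complete block of length $\ell$ contributes at most $\ell V^{\rm re}+\lambda_1+\lambda_2+1$.

An initial part of that block contributes at most a constant times $\ell$. Indeed, $\mathrm P_2$ could complete it with blocks of length one, each contributing at least $V^{(1)}-\lambda_2-1$, and the total would still obey the bound for a complete block.

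Therefore $J_m\le mV^{\rm re}+O(\sqrt m)$ for every $\mu_2\in\mathcal M^{\rm re}$. Symmetrically, $\mathrm P_2$ guarantees $J_m\ge mV^{\rm re}-O(\sqrt m)$. These two policies form a saddle point. ∎
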